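# Minimax Rates for Nonparametric Regression with Validation Data When an Error-Free Covariate Calibrates the Surrogate

Claude

*Autonomous unpublished manuscript*

## Abstract

We estimate a regression function $g(x,z)$ from $N$ observations of a response, a surrogate $W$ for $X$ and an exact covariate $Z$, together with $n$ validation observations. The error law has no prescribed form, but $W$ and $Z$ are independent given $X$. Suppose that $g$ has $t$ derivatives, and that conditioning on $X$ smooths functions of $W$ and of $Z$ by exactly $a$ and $c$ derivatives, where $t,a,c$ are positive integers. For $t>c$, under boundedness conditions, the minimax squared error is of order
$$N^{-2t/(2t+2a+2)}+n^{-2t/(2t+1+\min\{1,a/c\})}.$$
Thus the validation term is never slower than the rate for regression without measurement error, however large $a$ is. We also find the minimax rate, for all $t,a,c$, when the validation sample does not record $W$. If $t>c$ and $a\ge c$, this omission leaves the rate unchanged.

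## 1. Introduction

Let a scalar response be generated by
$$Y=g(X,Z)+\varepsilon,\qquad E(\varepsilon\mid X,Z)=E(\varepsilon\mid W,Z)=0, \tag{1}$$
where $Z$ is observed exactly, $W$ is a surrogate for $X$, and $X,W,Z$ take values in $[0,1]$. The data are a primary sample of $N$ copies of $(Y,W,Z)$ and an independent validation sample of $n$ copies of $(X,W,Z)$.

Liu and Yin [1] estimate an integral operator from the validation sample at each $z$ and invert it by Tikhonov regularization. Their bound amplifies the errors of both samples, and their explicit rate takes $n$ proportional to $N$. Validation observations are the expensive ones, so we ask how far this requirement can be reduced.

The example offered in [1] to justify (1) is a surrogate produced from $X$ by independent noise. Such a surrogate also satisfies
$$W\perp Z\mid X, \tag{2}$$
which the estimator of [1] does not use. Under (2), the error density $p$ solves
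$$f_{WZ}(w,z)=\int p(w\mid x)f_{XZ}(x,z)\,dx,$$
and the left side is estimable from the primary sample. So $Z$ is an instrument for the error law, although it enters $g$ freely. We show that this moves the ill-posed inversion onto the primary sample, and we prove matching lower bounds. Our smoothness assumptions, (A1)-(A4) below, take the place of the source condition of [1]; the two sets of assumptions are not nested.

Validation estimators for a single covariate appear in [2]. Exact covariates in instrumental regression are treated in [3] for one sample and in [4] for two. For two-stage kernel methods, lower bounds involving both sample sizes are raised as an open question in [5]. For a general noisy operator, [6] and [7] show that operator noise is amplified by the full degree of ill-posedness. Theorem 3.1 goes below that barrier, and Proposition 3.1 shows that the barrier returns if (2) fails or $Z$ is uninformative.

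The closest idea we know is that of Hu and Ridder [8], who use an unlinked sample of the true covariate in parametric models with classical additive error. The operator factorization above is familiar from [9], where the instrument is excluded from the regression. In [10], exact covariates identify additive and polynomial regressions. None of these three papers gives nonparametric minimax rates. Our estimator combines bridge functions [11] with calibration weights [12]. Offsetting a change in the operator by a change in the signal, as in our lower bounds, goes back to [6] and [7].

Section 2 constructs the estimator, Section 3 states the results and Section 4 gives examples. Section 5 lists limitations, and the Appendix contains the proofs.

## 2. Description of the Estimator

Write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L_2[0,1]$. Let $\|\cdot\|_s$ be the norm of the Sobolev space $H^s[0,1]$, and let $\|h\|_{-s}=\sup\{\langle h,\chi\rangle:\|\chi\|_s\le1\}$. For a random variable $U$ in $[0,1]$, put
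$$(S_U\psi)(x)=E\{\psi(U)\mid X=x\}.$$
Averages over the primary and validation samples are denoted by $\mathbb P_N$ and $\mathbb Q_n$, and expectation over a new observation by $P$.

Fix $z$ and an integer $K\ge1$. Choose $I=[z_-,z_-+1/K]\subset[0,1]$ containing $z$, with local coordinate $y=y(z')=K(z'-z_-)$. Define
$$\ell_i(z')=Ky^{i+1}(1-y)\mathbf 1_I(z'),\qquad 0\le i\le 2t-2 .$$
Let $V$ be any of the variables $\ell_i(Z)$ and $Y\ell_i(Z)$. By (1) and (2), for bounded $\omega,\rho,\psi$,
$$P[\{V-\omega(Z)-\rho(X)\}\psi(W)]=P[\{V-\omega(Z)-\rho(X)\}(S_W\psi)(X)]. \tag{3}$$
Weights that imitate $V$ against functions of $W$ therefore imitate it against functions of $X$.

**Step 1.** Let $[\psi]^2=\|\psi\|^2+K^{-2}\|\psi'\|^2$. For each $V$, let $(\hat\omega,\hat\rho)$ minimize
$$D(\omega,\rho)=\sup_{[\psi]\le1}\big|\mathbb P_N[\{V-\omega(Z)\}\psi(W)]-\mathbb Q_n[\rho(X)\psi(W)]\big|$$
subject to $[\omega]\le\Lambda_1$ and $[\rho]\le\Lambda_2$. Estimate $\mu_V(\phi)=P[V\phi(X)]$ by
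$$\hat\mu_V(\phi)=\mathbb Q_n[\{\hat\omega(Z)+\hat\rho(X)\}\phi(X)].$$

**Step 2.** Let $\mathcal S_K$ be the $C^{q-1}$ splines of degree $q$ on $K$ equal intervals. Choose $\hat u_0,\dots,\hat u_{t-1}\in\mathcal S_K$ to minimize
$$\hat Q(u)=\sum_{i<t}\ \sup_{\phi\in\mathcal S_K,\ \|\phi\|\le1}\Big|\hat\mu_{Y\ell_i}(\phi)-\sum_{k<t}\hat\mu_{\ell_{i+k}}(u_k\phi)\Big|$$
subject to $\|u_k\|_\infty\le\Lambda$. The estimator is
$$\hat g(x,z)=\sum_{k<t}\hat u_k(x)\,y(z)^k .$$

**Remark 2.1.** Both steps are convex problems, and any measurable minimizers may be used. If $\Lambda_2=0$, the weights are computed from the primary sample alone, and the validation values of $W$ are never used.

## 3. Theoretical Properties

Fix positive integers $t,a,c$ and a sufficiently large constant $R\ge R_0(t,a,c)$. We say that $U$ has *order* $k$ if both of the following hold:

(i) $\|S_U\psi\|_{k+j}\le R\|\psi\|_j$ for all $\psi\in H^1$ and $j=-1,0,1$.

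(ii) Each $\phi\in H^{k+1}$ equals $S_U\psi$ for some $\psi$ with $\|\psi\|_j\le R\|\phi\|_{k+j}$ for $j=0,1$.

This is ordinary smoothness of order $k$ without any convolution structure. Our assumptions are:

**(A1)** Conditions (1) and (2) hold, $f_{XWZ}\le R$ and $f_{XZ}\ge1/R$.

**(A2)** $\|g\|_{C^t([0,1]^2)}\le R$ and $E(Y^2\mid W,Z)\le R$.

**(A3)** $W$ has order $a$.

**(A4)** $Z$ has order $c$.

Define
$$\mathcal R(N,n)=\inf_{\tilde g}\ \sup_{\text{(A1)-(A4)}}\ \sup_{z}\ E\|\tilde g(\cdot,z)-g(\cdot,z)\|^2 .$$
Let $\mathcal R^-(N,n)$ be the same quantity when the validation sample contains only $(X,Z)$. Put
$$\theta=\min\{1,a/c\},\qquad d=\max\{2t+2,\,2c+1\}.$$
The constants $C$, and those implicit in $\asymp$, depend only on $t,a,c,R$.

**Theorem 3.1.** *If $t>c$, then for all $N,n\ge1$,*
$$\mathcal R(N,n)\asymp N^{-2t/(2t+2a+2)}+n^{-2t/(2t+1+\theta)} .$$
*The first term remains a lower bound when $f_{XWZ}$ is known.*

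The second term is at most $n^{-2t/(2t+2)}$, the classical rate for $n$ direct observations of $(Y,X,Z)$ [13]. The validation sample, however, contains no response.

**Theorem 3.2.** *For all $t,a,c$ and $N,n\ge1$,*
$$\mathcal R^-(N,n)\asymp N^{-2t/(2a+d)}+n^{-2t/d}.$$
*If $a\ge c$, then also $\mathcal R(N,n)\ge C^{-1}n^{-2t/d}$.*

In particular, for $t>c$, recording $W$ in the validation sample improves the exponent of $n$ if and only if $a<c$.

The upper bounds are attained by $\hat g$ with $q=\max\{t,a+1,c+1\}$ and a large constant $\Lambda$. For Theorem 3.2, and for Theorem 3.1 with $a\ge c$, take
$$K=\big\lfloor N^{1/(2a+d)}\wedge n^{1/d}\big\rfloor,\quad \Lambda_1=\Lambda K^{(d-1)/2-t},\quad\Lambda_2=0. \tag{4}$$
For Theorem 3.1 with $a<c$, take
$$K=\big\lfloor N^{1/(2t+2a+2)}\wedge n^{1/(2t+1+\theta)}\big\rfloor,\quad \Lambda_1=\Lambda K^{\theta/2},\quad\Lambda_2=K^{-a}\Lambda_1. \tag{5}$$

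With enough primary data, $W$ need not have a finite order.

**Theorem 3.3.** *Let $t>c$. Assume (A1), (A2), (A4), and that $S_W$ has dense range in $L_2[0,1]$. Take $q=t$, $K=\lfloor n^{1/(2t+2)}\rfloor$, $\Lambda_1=\Lambda K^{1/2}$ and $\Lambda_2=0$. Then for every $n$,*
$$\limsup_{N\to\infty}\ \sup_zE\|\hat g(\cdot,z)-g(\cdot,z)\|^2\le Cn^{-2t/(2t+2)},$$
*with $C$ depending only on $t,c,R$. No estimator satisfies such a bound with a larger exponent for all these laws.*

Both conditional independence and an informative $Z$ are needed for the gain.

**Proposition 3.1.** *For all $t,a,c,N,n$, with $W$ recorded in the validation sample:*

*(a) If (A4) is replaced by independence of $X$ and $Z$, the minimax risk is at least $C^{-1}n^{-2t/(2t+2a+1)}$.*

*(b) If (2) is dropped and (A3) is imposed conditionally on each value of $Z$, the minimax risk is at least $C^{-1}n^{-2t/(2t+2a+2)}$.*

## 4. Examples

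Let $U=F(X+\xi)$, where $\xi$ is an independent standard Laplace variable and $F$ is the logistic distribution function. The conditional density of $U$ is
$$\tfrac12\min\{e^x/u^2,\ e^{-x}/(1-u)^2\},$$
which is bounded above and away from zero. Near $F([0,1])$, the operator $S_U$ is $(1-\partial^2)^{-1}$ after a smooth change of variable, and elsewhere its kernel is smooth. This gives (i) with $k=2$. Applying $1-\partial^2$ to a compactly supported extension of $\phi$ gives (ii).

If instead $W=F(X+\xi)$ with normal $\xi$, the conditional density is bounded. Moreover $S_W$ has dense range, because normal convolution is injective. Theorem 3.3 covers this surrogate.

For $t>c$, Theorem 3.1 shows that the rate $N^{-2t/(2t+2a+2)}$ for known $f_{XWZ}$ is attained exactly when $n$ is at least of order $N^{(2t+1+\theta)/(2t+2a+2)}$. Table 1 gives some values.

**Table 1.** Order of $n$ needed to attain the rate in the second column. The third and fourth columns are necessary and sufficient; the last two are necessary.

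| $(t,a,c)$ | Rate | With $W$ | Without $W$ | $Z$ independent of $X$ | Without (2) |
|---|---|---|---|---|---|
| $(3,1,2)$ | $N^{-3/5}$ | $N^{3/4}$ | $N^{4/5}$ | $N^{9/10}$ | $N$ |
| $(3,2,2)$ | $N^{-1/2}$ | $N^{2/3}$ | $N^{2/3}$ | $N^{11/12}$ | $N$ |
| $(2,4,1)$ | $N^{-2/7}$ | $N^{3/7}$ | $N^{3/7}$ | $N^{13/14}$ | $N$ |

## 5. Discussion

Within these classes, the proportional validation sample of [1] is necessary for the known-density rate under (1) alone. Under (2), with $t>c$, a polynomially smaller one suffices.

Three limitations remain. For $t\le c$ we determine $\mathcal R^-$ completely but $\mathcal R$ only in part, for example when $a\ge c$ and $N\ge n^{1+2a/d}$. The tuning uses the constants of the class. Finally, (A4) excludes infinitely smooth dependence between $X$ and $Z$, such as the normal design simulated in [1].

## Appendix

Let $\mathcal S_K'$ be the $C^{q-1}$ piecewise polynomials of degree at most $2q$ on the same knots. It contains $\mathcal S_K$ and all products of two of its elements. For $s\le q$ we use the standard inequalities [14]
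$$\operatorname{dist}_{L_2}(h,\mathcal S_K)\le CK^{-s}\|h\|_s,\qquad \operatorname{dist}_{L_\infty}(h,\mathcal S_K)\le CK^{-s}\|h\|_{C^s},$$
and $\|\phi\|_s\le CK^s\|\phi\|$ for $\phi\in\mathcal S_K'$. To *mollify* a function means to extend it to the line and convolve it with a smooth kernel of sufficiently high order.

### Proof of the upper bounds

Since $\|\psi\|_\infty^2\le2K[\psi]^2$, the variance formula in Hilbert space gives, for an average over $m$ independent observations,
$$E\sup_{[\psi]\le1}|(\mathbb P_m-P)V\psi(U)|^2\le2K\,EV^2/m. \tag{6}$$
This holds for any square-integrable $V$.

**Lemma 6.1.** *If $(U,U')$ has density at most $R$ and $m\ge K^4$, then*
$$E\sup_{[\omega],[\psi]\le1}|(\mathbb P_m-P)\omega(U)\psi(U')|^2\le CK/m .$$

*Proof.* Successive local averaging and Poincaré's inequality give a uniformly convergent expansion $\omega=\sum_{i\ge0}\omega_i$. Here $\omega_i$ is a step function on $2^iK$ equal intervals and $\|\omega_i\|\le C2^{-i}$. Expand $\psi$ likewise.

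Let $s_{ij}$ be the root mean square of the supremum over the $L_2$ unit balls of the $i$th and $j$th step-function spaces. By symmetry, it suffices to bound $\sum_{i\ge j}2^{-i-j}s_{ij}$.

The Frobenius norm gives $s_{ij}\le CK2^{(i+j)/2}m^{-1/2}$. So the terms with $2^i>K$ contribute at most $C\sqrt{K/m}$.

For fixed unit step functions, the product has second moment at most $R$ and absolute value at most $K2^{(i+j)/2}$. The supremum is at most twice the maximum over two $1/4$-nets, which form at most $9^{2^{i+1}K}$ pairs. Bernstein's inequality and a union bound give
$$s_{ij}\le C\big\{\sqrt{2^iK/m}+2^{i+(i+j)/2}K^2/m\big\}.$$
The terms with $2^i\le K$ therefore contribute at most $C(\sqrt{K/m}+K^{5/2}/m)\le C\sqrt{K/m}$. □

**Lemma 6.2.** *Assume (A1), (A2) and (A4), and let $h(x)=E(V\mid X=x)$.*

*(a) If $t>c$, then $h=S_Z\omega$ with $[\omega]\le CK^{1/2}$.*

*(b) If $a<c<t$, then $h=S_Z\omega+\rho$ with $[\omega]\le CK^{\theta/2}$ and $[\rho]\le CK^{\theta/2-a}$.*

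*(c) If $t\le c$ and (A3) holds, then $h=S_Z\omega+r$, where $[\omega]\le CK^{(d-1)/2-t}$ and $|P[r(X)\psi(W)]|\le CK^{-t-a}\|\psi\|$ for $\psi\in H^1$.*

*Proof.* We have $h=M\ell$, where $\ell$ is one of the $\ell_i$,
$$M\lambda(x)=E\{\Gamma(X,Z)\lambda(Z)\mid X=x\},$$
and $\Gamma$ is $1$ or $g$. Note that $\|\ell\|_{-1}\le C$ and $\|\ell\|_j\le CK^{j+1/2}$ for $j=0,1$. For $t>c$ we claim that
$$\|M\lambda\|_{c+j}\le C\|\lambda\|_j,\qquad j=-1,0,1. \tag{7}$$

By approximation in $C^{c+1}$ we may assume that $\Gamma$ is a polynomial. Put $F(x,x')=S_Z\{\Gamma(x',\cdot)\lambda\}(x)$ and $k=c+j$. The derivatives of $M\lambda(x)=F(x,x)$ up to order $k$ are sums of terms $\partial_x^i\partial_{x'}^mF(x,x)$ with $i+m\le k$. Apply the embedding $H^1\subset L_\infty$ in $x$ if $m\ge1$, and in $x'$ if $m=0$. This gives
$$\|M\lambda\|_k\le C\sum_{m\le\max(k,1)}\ \sup_{x'}\|\partial_{x'}^mF(\cdot,x')\|_{k-(m-1)_+}.$$
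For $m\le c$, the function $\partial_{x'}^m\Gamma(x',\cdot)$ is bounded in $C^1$. Multiplication by it is thus bounded in $\|\cdot\|_j$, and (i) applies. The case $m=c+1$ arises only for $j=1$ and needs only the $H^1$ norm, which (i) with $j=0$ bounds by $C\|\lambda\|$. This proves (7).

(a) Apply (7) to $\ell$, and then (ii) to $h$.

(b) Let $J=K^\theta$. On an interval of length $1/J$ containing $I$, choose a bump $\lambda$ with $\int\lambda=\int\ell$ and $\|\lambda\|_j\le CJ^{j+1/2}$ for $j=0,1$. The primitive of $\ell-\lambda$ is bounded and supported in that interval, so $\|\ell-\lambda\|_{-1}\le CJ^{-1/2}$.

By (7), $h_1=M(\ell-\lambda)$ satisfies $\|h_1\|_{c-1}\le CJ^{-1/2}$. Since $c\ge2$, its mollification $\tilde h_1$ at width $1/J$ satisfies
$$\|\tilde h_1\|_{c+j}\le CJ^{j+1/2},\qquad\|h_1-\tilde h_1\|_j\le CJ^{j+1/2-c},\qquad j=0,1 .$$
Take $\rho=h_1-\tilde h_1$, apply (ii) to $M\lambda+\tilde h_1$, and use $J\le K$ and $J^c=K^a$.

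(c) For $i<t$, let $\Gamma_i$ be the mollification at width $1/K$ of $K^{-i}\partial_z^i\Gamma(\cdot,z_-)/i!$. Then $\|\Gamma_i^{(m)}\|_\infty\le CK^{(m-t)_+}$, and $|\Gamma-\sum_i\Gamma_iy^i|\le CK^{-t}$ on $[0,1]\times I$. Hence $\tilde h=\sum_i\Gamma_iS_Z(y^i\ell)$ satisfies $\|h-\tilde h\|\le CK^{-t}$.

By (i), $\|S_Z(y^i\ell)\|_s\le CK^{(s-c+1/2)_+}$ for $0\le s\le c+1$. Leibniz's rule gives
$$\|\tilde h\|_{c+j}\le CK^{j+\max(1/2,\,c-t)}=CK^{j+(d-1)/2-t},\qquad j=0,1.$$
Let $\pi$ be the $L_2(f_X)$ projection of $h-\tilde h$ onto $\mathcal S_K$, so that $\|\pi\|_{c+j}\le CK^{c+j-t}$. Apply (ii) to $\tilde h+\pi$ and put $r=h-\tilde h-\pi$. By orthogonality and (A3),
$$|P[r(X)\psi(W)]|\le C\|r\|\operatorname{dist}_{L_2}(S_W\psi,\mathcal S_K)\le CK^{-t-a}\|\psi\|.\qquad\square$$

**Lemma 6.3.** *Let $\mathcal E_V=\sup\{|\hat\mu_V(\phi)-\mu_V(\phi)|:\phi\in\mathcal S_K',\ \|\phi\|\le1\}$. Under (A1) and (A2),*
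$$\|\hat g(\cdot,z)-g(\cdot,z)\|\le C\Big(K^{-t}+\sum_V\mathcal E_V\Big).$$

*Proof.* Identify $(u_k)$ with $u=\sum_ku_k(x)y^k$. The population version of $\hat Q$ is
$$Q(u)=\sum_{i<t}\ \sup_{\phi\in\mathcal S_K,\ \|\phi\|\le1}|P[(g-u)(X,Z)\,\phi(X)\ell_i(Z)]|.$$
On the constraint set, $\|u_k\phi\|\le\Lambda$, so $|\hat Q-Q|\le C\sum_V\mathcal E_V$.

Taylor expansion and spline approximation give a feasible $u^*$ with $|g-u^*|\le CK^{-t}$ on $[0,1]\times I$. Thus $Q(\hat u)+Q(u^*)\le C(K^{-t}+\sum_V\mathcal E_V)$. For $w=\hat u-u^*$, the lower bound on $f_{XZ}$ gives
$$C^{-1}\sum_i\|w_i\|^2\le P[w^2\ell_0(Z)]=\sum_iP[w\,w_i(X)\ell_i(Z)]\le\max_i\|w_i\|\,\{Q(\hat u)+Q(u^*)\},$$
and the result follows. □

**Upper bounds in Theorems 3.1 and 3.2.** Under (4) or (5) we have $N,n\ge K^4$. Let $\bar D$ be $D$ with both averages replaced by $P$, and let $\Xi$ be the supremum of $|D-\bar D|$ over feasible $(\omega,\rho)$. By (6), Lemma 6.1 and $EV^2\le CK$,
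$$E\,\Xi^2\le C\big(K^2/N+\Lambda_1^2K/N+\Lambda_2^2K/n\big).$$
For large $\Lambda$, Lemma 6.2 and (3) supply a feasible point with $\bar D\le CK^{-t-a}$, and with $\bar D=0$ if $t>c$. Hence $\bar D(\hat\omega,\hat\rho)\le CK^{-t-a}+2\Xi$.

By (A3), each unit $\phi\in\mathcal S_K'$ equals $S_W\psi$ with $[\psi]\le CK^a$. So (3) yields
$$\mathcal E_V\le CK^a\bar D(\hat\omega,\hat\rho)+\Xi',\qquad \Xi'=\sup\big|(\mathbb Q_n-P)[\{\omega(Z)+\rho(X)\}\phi(X)]\big|,$$
where the supremum is over feasible $(\omega,\rho)$ and unit $\phi\in\mathcal S_K'$.

We have $[\phi]\le C$ and $[\rho\phi]\le CK^{1/2}[\rho]$. Lemma 6.1 and (6) therefore give $E\,\Xi'^2\le C(\Lambda_1^2K+\Lambda_2^2K^2)/n$. By Lemma 6.3, the risk is at most
$$C\Big\{K^{-2t}+\frac{K^{2a+2}}N+\Lambda_1^2\Big(\frac{K^{2a+1}}N+\frac Kn\Big)+\Lambda_2^2\frac{K^{2a+1}}n\Big\}.$$
Under either (4) or (5), this is at most $CK^{-2t}$. □

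**Upper bound in Theorem 3.3.** Here $K$ is fixed, $\bar D(\hat\omega,0)\le2\Xi$, and $E\,\Xi^2\le CK^2/N$.

Let $\delta>0$. The space $\mathcal S_K'$ is finite-dimensional and $S_W(H^1)$ is dense. So there is $T<\infty$ such that each unit $\phi\in\mathcal S_K'$ has a $\psi$ with $[\psi]\le T$ and $\|S_W\psi-\phi\|\le\delta$. By (3),
$$\mathcal E_V\le2T\Xi+C\delta K^{1/2}+\Xi'.$$
Let $N\to\infty$ and then $\delta\to0$. Lemma 6.3 gives the bound $C(K^{-2t}+K^2/n)$. □

### Proof of the lower bounds

We use Assouad's lemma ([15], Theorem 2.12) in the following form. Let models be indexed by $\zeta\in\{0,1\}^{K/2}$, and suppose that:

- on the $k$th of $K/2$ disjoint cells, $g_\zeta(\cdot,z_0)$ depends only on $\zeta_k$;
- its two versions on that cell are at squared distance at least $C^{-1}K^{-2t-1}$;
- changing one coordinate gives Kullback-Leibler divergence at most $1$ between the laws of the data.

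Then the maximal risk is at least a constant times $K^{-2t}$.

We always take $Y\in\{-1,1\}$ with $E(Y\mid X,W,Z)=g_\zeta(X,Z)$ and $|g_\zeta|\le1/2$. Then (1) holds, and the primary density is $\{f_{WZ}\pm m\}/2$, where $m=\int g f_{XWZ}\,dx$. All densities below are bounded away from zero, so each one-observation divergence is at most $C$ times a squared $L_2$ distance.

**The base model.** Let $\kappa_k$ be the Gamma$(k,1)$ density wrapped on $\mathbb R/\mathbb Z$. It is bounded above and away from zero, and it is smooth away from $0$. Put
$$\sigma(x)=x/2+1/4,\qquad p_k(u\mid x)=\kappa_k\{u-\sigma(x)\}.$$
The associated operator is $S\psi=\{(1-\partial)^{-k}\psi\}\circ\sigma$, with the inverse taken on the circle.

This law has order $k$. For (i), split $\psi$ by a cutoff supported in $(0,1)$ and equal to one near $[1/4,3/4]$. The Fourier multiplier handles one part, and the kernel is smooth on the other. For (ii), extend $\phi\circ\sigma^{-1}$ to the circle and apply $(1-\partial)^k$.

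With $L_k=\frac12(1+2\partial)^k$, a change of variable gives
$$\int L_k\chi(x)\,p_k(u\mid x)\,dx=\chi\{\sigma^{-1}(u)\},\qquad\chi\in C_c^\infty(0,1). \tag{8}$$
Take $X$ uniform, error density $p=p_a$ and design density $f(x,z)=p_c(z\mid x)$.

**The perturbation.** Fix $\vartheta\in C_c^\infty(0,1)$ with $\vartheta(1/2)=1$, orthogonal to polynomials of degree at most $a+c$. For large even $K$, let $\vartheta_k(x)=\vartheta(Kx-k)$ and
$$v_k=\delta K^{-a}L_a\vartheta_k,\qquad\nu_k=\delta K^{-a}\vartheta_k\circ\sigma^{-1}.$$
Put $v=\sum\zeta_kv_k$ and $\nu=\sum\zeta_k\nu_k$, with sums over $K/2\le k<K$. By (8), $\nu(w)=\int v(x)p(w\mid x)\,dx$. Scaling and the vanishing moments give
$$\|v_k\|^2\asymp\delta^2/K,\qquad\|\nu_k\|^2\asymp\delta^2K^{-2a-1},\qquad\|v\|_s\le C\delta K^s\quad(|s|\le a+c+1).$$

Let $e(x)$ and $H(x,z)$ vanish for $x\ge1/2$, with $\int e=0$. Put $b(z)=\langle e,f(\cdot,z)\rangle$ and $\gamma(z)=\langle e,H(\cdot,z)\rangle$. For a switch $\tau\in\{0,1\}$, define a model satisfying (2) by
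$$f_\zeta=f+\tau v(x)b(z),\qquad p_\zeta=p-e(x)\nu(w),\qquad g_\zeta=\frac{H+v(x)\gamma(z)}{f_\zeta}. \tag{9}$$
Since $\int\nu=\int b=0$, the densities are normalized and $X$ remains uniform. Since $ev=0$,
$$\int p_\zeta g_\zeta f_\zeta\,dx=\int pH\,dx,\qquad\int p_\zeta f_\zeta\,dx=\int pf\,dx-(1-\tau)\nu(w)b(z). \tag{10}$$
So the primary law does not depend on $\zeta$ when $\tau=1$. The law of $(X,Z)$ does not depend on $\zeta$ when $\tau=0$.

Let $\Delta h=v\langle e,h\rangle$. The operators in model (9) are $(\mathrm{Id}+\tau\Delta)S_Z$ and $(\mathrm{Id}-\Delta^*)S_W$. Because $\Delta^2=0$, the inverse of $\mathrm{Id}\pm\Delta$ is $\mathrm{Id}\mp\Delta$. Hence (A3) and (A4) hold for large $R$ provided that
$$\|v\|_s\|e\|_{-s}\le1\quad(|s-c|\le1),\qquad\|e\|_s\|v\|_{-s}\le1\quad(|s-a|\le1). \tag{11}$$

Let $\eta>0$ be a small constant. We make two choices of $e$ and $H$.

*Case I: $t\ge c$.* Let $J=K$, or let $J=K^\theta$ with $t>c$. Take $z_0=3/8$ and
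$$\delta=\eta K^{-t},\qquad e=L_c\big[\vartheta\{J(\cdot-\tfrac14)+\tfrac12\}\big],\qquad H=g_0(x)f.$$
Here $g_0\in C_c^\infty(0,1/2)$ is fixed, $|g_0|\le1/4$, and $g_0=1/4$ near $x=1/4$.

By (8), $b(z)=\vartheta\{2J(z-z_0)+1/2\}$ and $\gamma=b/4$. Also $\|e\|_s\le CJ^{c+s-1/2}$ for $|s|\le a+c+1$. The two products in (11) are at most
$$C\eta K^{s-t}J^{c-s-1/2}\quad\text{and}\quad C\eta K^{-s-t}J^{c+s-1/2}.$$
For the permitted $J$ and $s$, both are at most $C\eta$. So are $\|e\nu\|_\infty$ and $\|vb\|_{C^t}$. Finally, $f$ is smooth near the support of $vb$. Thus (A1)-(A4) hold.

*Case II: $t<c$.* Fix $\chi\in C_c^\infty(0,1/5)$ with $\chi(1/8)=1$. Take $z_0=1/8$ and
$$\delta=\eta,\qquad e=K^{-c}L_c\sum_{0\le k<K/2}\vartheta_k,\qquad H=K^{-t}e(x)\chi(z).$$
Then $\|e\|\asymp1$, $\|e\|_s\le CK^s$, $\|b\|_\infty\le CK^{-c}$ and $\gamma=K^{-t}\|e\|^2\chi$.

The products in (11) are at most $C\eta$, as are $\|e\nu\|_\infty$, $\|vb\|_{C^t}$ and $\|v\gamma\|_{C^t}$. Also $\|H\|_{C^t}\le C$, and $f$ is smooth for $z\le1/5$. Again (A1)-(A4) hold.

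In both cases $g_\zeta(\cdot,z_0)=\zeta_kv_k\gamma(z_0)/f_\zeta$ on the $k$th cell. This gives the separation required by Assouad's lemma.

**The divergences.** Put $B=\|v_k\|^2\|b\|^2$. Then
$$B\le C\eta^2K^{-2t-1}J^{-1}\ \text{ in Case I},\qquad B\le C\eta^2K^{-2c-1}\ \text{ in Case II}.$$
By (9) and (10), changing one coordinate gives a divergence of at most

- $C\tau B$ for one observation of $(X,Z)$;
- $C(1-\tau)K^{-2a}B$ for one primary observation;
- $C(B+\|e\|^2\|\nu_k\|^2)$ for one observation of $(X,W,Z)$.

The extra term $\|e\|^2\|\nu_k\|^2$ is at most $C\eta^2J^{2c-1}K^{-2t-2a-1}$ in Case I and $C\eta^2K^{-2a-1}$ in Case II. It therefore obeys the same bound as $B$ if $J^c\le K^a$ in Case I, and if $a\ge c$ in Case II.

**Lower bounds in Theorem 3.2.** Use Case I with $J=K$ when $t\ge c$, and Case II otherwise. Then $B\le C\eta^2K^{-d}$.

Taking $\tau=1$ and $K\asymp n^{1/d}$ gives $n^{-2t/d}$. When $a\ge c$, this also holds with $W$ recorded. Taking $\tau=0$ and $K\asymp N^{1/(2a+d)}$ gives the other term. □

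**Lower bounds in Theorem 3.1.** Case I with $\tau=1$, $J=K^\theta$ and $K\asymp n^{1/(2t+1+\theta)}$ gives the validation term.

For the primary term, keep $f$ and $p$ fixed and let $g_\zeta=vb/f$, with $v$ and $b$ from Case I and $J=K$. Changing one coordinate changes $m$ by $\nu_kb$, whose squared norm is at most $C\eta^2K^{-2t-2a-2}$. Take $K\asymp N^{1/(2t+2a+2)}$. □

**Sharpness in Theorem 3.3.** Use Case I with $a=c$, $\tau=1$ and $J=K\asymp n^{1/(2t+2)}$. This family is finite, does not depend on $N$, and satisfies the hypotheses of the theorem. For any sequence of estimators, some member has risk at least $C^{-1}n^{-2t/(2t+2)}$ for infinitely many $N$. □

**Proof of Proposition 3.1.** Take $\delta=\eta K^{-t}$, $e(x)=\vartheta(2x)$ and $z_0=1/8$. For (a), let $f\equiv1$ and $b\equiv1$. For (b), keep the base design $f$ and let $b(z)=\vartheta\{K(z-z_0)+1/2\}$. In both cases leave the design unperturbed and put
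$$p_\zeta(w\mid x,z)=p(w\mid x)-\frac{b(z)e(x)\nu(w)}{f(x,z)},\qquad g_\zeta=\eta e(x)+\eta\|e\|^2\frac{b(z)v(x)}{f(x,z)} .$$
Because $\int e=0$ and $ev=0$, neither $f_{WZ}$ nor $m$ depends on $\zeta$.

The density $f$ is smooth on the support of $b$, so (A2) and the separation condition hold. The second inequality in (11), with $e$ replaced by $b(z)e/f(\cdot,z)$, gives (A3) at each $z$.

Changing one coordinate gives a validation divergence of at most $Cn\|b\|^2\|\nu_k\|^2$. This is at most $C\eta^2nK^{-2t-2a-1}$ in (a) and $C\eta^2nK^{-2t-2a-2}$ in (b). Assouad's lemma completes the proof. □
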